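\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\sX}{\mathscr X}
\newcommand{\sY}{\mathscr Y}
\newcommand{\hh}{\mathsf h}
\newcommand{\Rset}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Beyond Model Margin Noise:\\ Sharp and Faster $\sH$-Consistency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohri and Zhong proved $\sH$-consistency bounds with exponent $1/(s-\alpha(s-1))$ under their Model Margin (MM) noise condition. We improve the assumption, the constant and, for analytic models, the exponent. First, the bound holds under a strictly weaker \emph{Joint Margin (JM) noise} condition, with no assumption on the approximation error and with a smaller constant, which we show to be optimal. Second, for analytic losses and compact analytic families of hypotheses, such as tanh or GELU networks with bounded weights and inputs, the exponent increases to $1/(s-\alpha s)$. The larger exponent is optimal for the logistic loss, and it fails for a network with two ReLU units. Third, JM noise can follow from the input distribution alone. For cross-entropy, every such analytic family admits a bound with exponent above $1/2$ whenever the inputs have a bounded density and no two labels have the same conditional probability function. No low-noise condition on the labels is needed.
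\end{abstract}

\section{Introduction}

Classifiers are trained with a surrogate loss and evaluated with the zero-one loss. Excess error bounds relate the two over all measurable functions \citep{zhang04a,bjm06,steinwart07}, and \emph{$\sH$-consistency bounds} do so for a given hypothesis set $\sH$ \citep{awasthi22a,awasthi22b}. If the $s$-th power of the zero-one conditional regret is at most the surrogate conditional regret, the resulting bound has exponent $1/s$. Common smooth losses have $s=2$.

Low noise improves this exponent. \citet{mao25} obtained $1/(s-\alpha(s-1))$ under Tsybakov noise with parameter $\alpha$. \citet{mz25} obtained the same exponent under MM noise, which constrains the conditional probabilities only at points where a hypothesis predicts a suboptimal label.

Both analyses leave two sources of information unused. The first is the size of the scores. A confident error is expensive for the surrogate loss even when the two best labels are almost equally likely, so only errors with a small model margin \emph{and} a small score margin need to be rare. The second is the surrogate regret at correctly classified points. In an analytic model, the surrogate regret cannot be concentrated on a small set of errors.

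\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item \textbf{Joint Margin (JM) noise condition.} We define JM noise and show that it is strictly weaker than MM noise, already for affine hypotheses (Section~\ref{sec:def}).
\item \textbf{Sharp bounds.} We prove the bound of \citet{mz25} under JM noise, for any approximation error and with a smaller constant (Theorem~\ref{thm:sharp}). The constant is attained (Theorem~\ref{thm:attained}).
\item \textbf{Faster bounds.} For analytic families, we raise the exponent to $1/(s-\alpha s)$, for every input distribution with bounded support (Theorem~\ref{thm:analytic}). For losses such as cross-entropy, the constant is uniform over the label distributions satisfying the noise condition, and the old exponent remains only on the minimizability gap (Theorem~\ref{thm:uniform}). Both exponents are optimal for the logistic loss (Theorem~\ref{thm:lower}).
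\item \textbf{Applications.} For cross-entropy, JM noise is the weakest sufficient condition that is preserved when the labels become cleaner (Theorem~\ref{thm:necessary}). We also obtain exponents above $1/2$ without any low-noise condition (Theorem~\ref{thm:free}).
\end{itemize}

\noindent\textbf{Relation to prior work.}
Theorems~\ref{thm:holder} and~\ref{thm:sharp} contain the multi-class bounds of \citet{mz25} and the low-noise bounds of \citet{mao25}, and they add no assumption. Theorem~\ref{thm:attained} shows that, in that generality, the exponent cannot be improved. A larger exponent therefore requires some structure in $\sH$. Analyticity suffices, with no identifiability or curvature assumption. The constants in the analytic results come from a compactness argument and are not explicit.

\section{Related work}

\textbf{Surrogate losses and growth rates.}
$\sH$-consistency bounds are known for margin-based losses and for the main multi-class families \citep{awasthi22a,awasthi22b,mao23}. Over all distributions, smooth losses with positive curvature have square-root bounds \citep{fw21,mao24}. Linear bounds can be recovered by modifying the loss \citep{mz26b}. We keep the loss fixed.

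\textbf{Low-noise conditions.}
The margin condition is due to \citet{mt99}. Its effect on surrogate bounds was established by \citet{bjm06} and extended to discrete losses by \citet{nowak19}. \citet[Lemmas~5.1 and~5.2]{at07} bound the excess error of a plug-in rule by the $L^\infty$ or $L^p$ error of the regression estimate. Their $L^\infty$ inequality is the origin of the exponent in Theorem~\ref{thm:analytic}. What we add is that, in an analytic family, the surrogate error already provides the required uniform control.

\textbf{Margins of the scores.}
\citet{vigogna22} use margin conditions on a scoring function to compare multi-class classifiers. \citet{frei21} use anti-concentration of a comparator's score in the agnostic learning of halfspaces. Closest to our use of scores, \citet{mz26a} prove a linear $\sH$-consistency bound for pairwise preferences when all score differences exceed a fixed threshold. Lemma~\ref{lem:swap} is a multi-class, input-dependent version of their pointwise inequality, proved by the score-exchange argument of \citet{zhang04b}.

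\textbf{Analytic families.}
The use of a finitely generated ideal of coefficients to obtain uniform estimates for an analytic family goes back to Bautin; see \citet{fy97}. Lemmas~\ref{lem:compact} and~\ref{lem:small} are instances of this method. We prove them in the form we need and do not claim the method as new.

\section{Preliminaries}

\textbf{Learning setup and notation.}
Let $\sD$ be a distribution on $\sX\times\sY$, with $\sY=\{1,\dots,n\}$, marginal $\sD_X$ and conditional probability vector $p(x)=(p_y(x))_y$. A hypothesis $h\in\sH$ maps $x$ to a score vector $h(x)=(h(x,y))_y\in\Rset^n$. It predicts a label $\hh(x)$ of highest score, ties being broken by a fixed rule. The set of all measurable hypotheses is $\sH_{\rm all}$. For a loss $\ell\ge0$, let
\[
\sC_\ell(h,x)=\sum_y p_y(x)\ell(h,x,y),\qquad \sE_\ell(h)=\E[\sC_\ell(h,X)],
\]
and let $\sC^*_\ell(\sH,x)$ and $\sE^*_\ell(\sH)$ be their infima over $\sH$. The minimizability gap is $\sM_\ell(\sH)=\sE^*_\ell(\sH)-\E[\sC^*_\ell(\sH,X)]$. All these functions of $x$ are assumed measurable and integrable.

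\medskip\noindent\textbf{Conditional regrets.}
For the zero-one loss $\ell_{0-1}(h,x,y)=1_{\hh(x)\ne y}$ and a surrogate $\ell$, the conditional regrets are
\[
\delta_h(x)=\max_{h'\in\sH}p_{\hh'(x)}(x)-p_{\hh(x)}(x),\qquad
r_h(x)=\sC_\ell(h,x)-\sC^*_\ell(\sH,x).
\]
An $\sH$-consistency bound compares their expectations:
\begin{align*}
A(h)&=\E[\delta_h]=\sE_{\ell_{0-1}}(h)-\sE^*_{\ell_{0-1}}(\sH)+\sM_{\ell_{0-1}}(\sH),\\
R(h)&=\E[r_h]=\sE_{\ell}(h)-\sE^*_{\ell}(\sH)+\sM_{\ell}(\sH).
\end{align*}

\noindent\textbf{Pointwise bounds.}
As in the earlier work, we assume throughout that
\begin{equation}\label{eq:point}
\delta_h(x)^s\le r_h(x)\qquad\text{for all }h\in\sH,\ x\in\sX.
\end{equation}
For $s=1$, this gives $A(h)\le R(h)$ directly. Unless stated otherwise, we take $s>1$, $\alpha\in(0,1)$ and $B>0$. We write $\kappa=\alpha/(1-\alpha)$, so that
\[
\frac1{s-\alpha(s-1)}=\frac{\kappa+1}{\kappa+s},\qquad \frac1{s-\alpha s}=\frac{\kappa+1}{s}.
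\]

\noindent\textbf{MM noise.}
The model margin is $\mu_h=\max_yp_y-p_{\hh}\ge\delta_h$. MM noise requires $\Pr[0<\mu_h\le t]\le Bt^\kappa$ for all $h\in\sH$ and $t>0$. \citet{mz25} prove that MM noise, \eqref{eq:point} and zero approximation error, $\sE^*_{\ell_{0-1}}(\sH)=\sE^*_{\ell_{0-1}}(\sH_{\rm all})$, imply
\begin{equation}\label{eq:old}
A(h)\le K_0\,R(h)^{\frac1{s-\alpha(s-1)}},\qquad K_0=c_0^{\frac{s-1}{s-\alpha(s-1)}},\quad c_0=\frac{B^{1-\alpha}}{\alpha^\alpha}.
\end{equation}
The expectation of $\mu_h-\delta_h\ge0$ is at most the approximation error. Their assumptions therefore give $\delta_h=\mu_h$ almost surely, and
\begin{equation}\label{eq:mm}
\Pr[0<\delta_h\le t]\le Bt^\kappa\qquad\text{for all }t>0.
\end{equation}

\noindent\textbf{Cross-entropy.}
Let $q_h(x)$ be the softmax of $h(x)$. In the \emph{cross-entropy setting}, $\ell(h,x,y)=-2\log q_{h,y}(x)$, and $\{q_h(x):h\in\sH\}$ is dense in the simplex for every $x$. The factor $2$ is a normalization, and density holds whenever the output biases are unrestricted. In this setting the regrets relative to $\sH$ and to $\sH_{\rm all}$ coincide, and Pinsker's inequality gives
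\begin{equation}\label{eq:pinsker}
r_h=2\KL(p\,\|\,q_h)\ge\|p-q_h\|_1^2.
\end{equation}
If $\delta_h>0$ and $y^*$ maximizes $p_y$, then keeping only the coordinates $y^*$ and $\hh$ gives
\begin{equation}\label{eq:two}
\|p-q_h\|_1\ge\delta_h+(q_{h,\hh}-q_{h,y^*})\ge\delta_h.
\end{equation}
Thus \eqref{eq:point} holds with $s=2$.

\medskip\noindent\textbf{Binary classification.}
For $n=2$, we use labels $\pm1$ and $\eta=p_{+1}$. We identify a real function $f$ with the scores $h(x,y)=yf(x)/2$, and ties go to $+1$. Cross-entropy is then twice the logistic loss.

\section{Joint Margin (JM) Noise Assumption}

\subsection{Definition and comparison with MM noise}\label{sec:def}

A \emph{score margin} of $h$ is a measurable function $\rho_h\colon\sX\to[0,\infty)$ with $r_h\ge\rho_h\delta_h$. The choice $\rho_h=0$ is always valid. For the usual losses there is a better choice, which does not depend on the distribution.

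\begin{lemma}[Loss gap]\label{lem:swap}
Suppose $\ell(h,x,y)=L(h(x),y)$, where permuting the coordinates of $u$ permutes those of $(L(u,y))_y$ in the same way. Suppose also that each set $\{h(x):h\in\sH\}$ is invariant under permutations of the coordinates. Then the \emph{loss gap}
\[
\rho_h(x)=\Big[\min_{y\ne\hh(x)}\ell(h,x,y)-\ell(h,x,\hh(x))\Big]_+
\]
is a score margin.
\end{lemma}

\begin{proof}
Fix $x$ with $\delta_h(x)>0$, and write $\delta_h(x)=p_y(x)-p_{\hh(x)}(x)$ with $y\ne\hh(x)$. Choose $h'\in\sH$ such that $h'(x)$ is $h(x)$ with the coordinates $y$ and $\hh(x)$ exchanged. Then
\[
r_h(x)\ge\sC_\ell(h,x)-\sC_\ell(h',x)=\delta_h(x)\big(\ell(h,x,y)-\ell(h,x,\hh(x))\big).
\]
Since also $r_h\ge0$, the claim follows.
\end{proof}

In the cross-entropy setting we always use the loss gap, which is valid by the lemma applied to $\sH_{\rm all}$. It equals twice the difference between the two highest scores.

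Given a score margin, define the \emph{joint margin} $m_h=\max\{\delta_h,\rho_h^{1/(s-1)}\}$. By \eqref{eq:point},
\begin{equation}\label{eq:joint}
\delta_h\le m_h,\qquad \delta_h\,m_h^{s-1}\le r_h.
\end{equation}

\begin{definition}[Joint Margin (JM) noise]
A hypothesis $h$ satisfies JM noise with parameters $(\alpha,B)$ if
\[
\Pr[\delta_h>0,\ m_h\le t]\le Bt^{\frac{\alpha}{1-\alpha}}\qquad\text{for all }t>0.
\]
\end{definition}

\paragraph{MM $\Rightarrow$ JM.}
Since $m_h\ge\delta_h$, inequality \eqref{eq:mm} implies JM noise with the same parameters, for any score margin. In particular, so do the assumptions of \eqref{eq:old}. JM noise also follows from
\begin{equation}\label{eq:score}
\Pr[\rho_h\le t^{s-1}]\le Bt^\kappa\qquad\text{for all }t>0.
\end{equation}
For the loss gap, this condition involves only $h$ and $\sD_X$.

By contrast, MM noise is close to Tsybakov noise for most hypothesis sets. Let $\gamma(x)$ be the difference between the two largest entries of $p(x)$. If $\sH$ realizes the $n$ constant classifiers, then at each $x$ one of them has model margin $\gamma(x)$. MM noise then forces $\Pr[0<\gamma\le t]\le nBt^\kappa$.

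\begin{theorem}[JM $\not\Rightarrow$ MM]\label{thm:separate}
In the binary cross-entropy setting, let $X$ be uniform on $[-1,1]$ and $\sH=\{x\mapsto\beta x+b:|\beta|\ge1,\ b\in\Rset\}$. Every hypothesis satisfies JM noise with $\alpha=B=1/2$, whatever $\eta$ is. There are choices of $\eta$, with zero approximation error for $\ell_{0-1}$ and arbitrarily small $\sM_\ell(\sH)$, for which MM noise fails for all $\alpha\in(0,1)$ and all $B$.
\end{theorem}

\begin{proof}
The loss gap is $2|\beta x+b|$, and $\Pr[2|\beta X+b|\le t]\le t/2$. This is \eqref{eq:score}.

For $u\in(0,1)$, set $2\eta(x)-1=\sign(x)e^{-1/|x|}$ when $0<|x|\le u$, and $2\eta(x)-1=\tanh(x/2)$ otherwise. Then $f(x)=x$ is a Bayes classifier. Its surrogate regret is bounded independently of $u$ and vanishes outside $[-u,u]$, so $\sM_\ell(\sH)\le R(f)\to0$ as $u\to0$. For the hypothesis $x\mapsto x-u$ and all small $t$, we have $\Pr[0<\mu\le t]\ge1/(2\log(1/t))$. This is not $O(t^\kappa)$ for any $\kappa>0$.
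\end{proof}

\subsection{Key property}

The earlier bounds are based on the disagreement mass $\Pr[\mu_h>0]$. We replace it by
\[
W(h)=\E[w_h],\qquad w_h=\begin{cases}\delta_h/m_h&\text{if }\delta_h>0,\\0&\text{otherwise,}\end{cases}
\]
which discounts confident errors and satisfies $W(h)\le\Pr[\mu_h>0]$. We also set
\[
v=s^{-\frac1{s-1}}\in(0,1),\qquad \bar B=B\,\frac{\kappa+v^{\kappa+1}}{\kappa+s}<B.
\]

\begin{lemma}\label{lem:key}
If $h$ satisfies JM noise, then:
\begin{enumerate}
\item[(a)] $W(h)\le c_0A(h)^\alpha$;
\item[(b)] $A(h)\le\tau^{1-s}R(h)+\frac{s-1}{\kappa+1}\bar B\,\tau^{\kappa+1}$ for every $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop $h$ from the notation.

(a) This is the integration argument of \citet{mz25}, with the weight $w\le1_{\delta>0}$ inserted. For $u\ge0$,
\[
A=\E[wm]\ge\int_0^u\E[w1_{m>t}]\,dt\ge uW-\frac{Bu^{\kappa+1}}{\kappa+1}.
\]
Taking $u=(W/B)^{1/\kappa}$ gives $A\ge\alpha B^{-1/\kappa}W^{1/\alpha}$, which is (a).

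(b) Let $\phi(t)=t-\tau^{1-s}t^s$. This function increases on $[0,v\tau]$, decreases afterwards, and vanishes at $\tau$. By \eqref{eq:joint},
\[
\delta-\tau^{1-s}r\le\delta\big(1-(m/\tau)^{s-1}\big)\le1_{\delta>0}\,[\phi(m)]_+\le\int_{v\tau}^\tau(-\phi'(t))\,1_{\delta>0,\,m\le t}\,dt.
\]
For the last step, note that when $\delta>0$ the integral equals $\phi(v\tau)$ if $m\le v\tau$, equals $\phi(m)$ if $v\tau\le m\le\tau$, and is zero otherwise. Since $-\phi'\ge0$ on $[v\tau,\tau]$, taking expectations and applying JM noise gives
\[
A-\tau^{1-s}R\le B\tau^{\kappa+1}\int_v^1(su^{s-1}-1)u^\kappa\,du.
\]
As $sv^{s-1}=1$, the integral equals
\[
\frac{s-v^{\kappa+1}}{\kappa+s}-\frac{1-v^{\kappa+1}}{\kappa+1}=\frac{(s-1)(\kappa+v^{\kappa+1})}{(\kappa+1)(\kappa+s)}.\qedhere
\]
\end{proof}

\section{$\sH$-Consistency Bounds under JM Noise}

We treat arbitrary hypothesis sets first and analytic families next. We then give binary examples showing that the bounds are optimal.

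\subsection{Multi-class classification}

\begin{theorem}\label{thm:holder}
Every $h\in\sH$ satisfies $A(h)\le W(h)^{1-\frac1s}R(h)^{\frac1s}$. Consequently, if $W(h)\le cA(h)^\alpha$ for some $c>0$ and $\alpha\in[0,1]$, then
\[
A(h)\le c^{\frac{s-1}{s-\alpha(s-1)}}R(h)^{\frac1{s-\alpha(s-1)}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:joint}, $\delta_h=w_h^{1-1/s}(\delta_hm_h^{s-1})^{1/s}\le w_h^{1-1/s}r_h^{1/s}$. H\"older's inequality gives the first claim. For the second, rearrange $A(h)^s\le(cA(h)^\alpha)^{s-1}R(h)$.
\end{proof}

The condition $W(h)\le cA(h)^\alpha$ follows from the disagreement inequalities used by \citet{mao25} and \citet{mz25}. By Lemma~\ref{lem:key}(a), it also follows from JM noise, which therefore implies \eqref{eq:old}. Part (b) of the lemma gives a better constant.

\begin{theorem}[Sharp bound]\label{thm:sharp}
Assume \eqref{eq:point}. If $h\in\sH$ satisfies JM noise with parameters $(\alpha,B)$, then
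\[
\sE_{\ell_{0-1}}(h)-\sE^*_{\ell_{0-1}}(\sH)+\sM_{\ell_{0-1}}(\sH)
\le K\big[\sE_\ell(h)-\sE^*_\ell(\sH)+\sM_\ell(\sH)\big]^{\frac1{s-\alpha(s-1)}},
\]
where $K=\frac{\kappa+s}{\kappa+1}\,\bar B^{\frac{s-1}{\kappa+s}}$.
\end{theorem}

\begin{proof}
If $R(h)>0$, take $\tau=(R(h)/\bar B)^{1/(\kappa+s)}$ in Lemma~\ref{lem:key}(b). The right-hand side becomes $\frac{\kappa+s}{\kappa+1}\bar B\tau^{\kappa+1}=KR(h)^{(\kappa+1)/(\kappa+s)}$. If $R(h)=0$, let $\tau\to0$.
\end{proof}

No assumption on the approximation error was used. For $s=2$ and $\alpha=1/2$, we get $K=(45B/32)^{1/3}$ in place of $K_0=(2B)^{1/3}$. Theorem~\ref{thm:attained} shows that $K<K_0$ for all values of the parameters.

\subsection{Analytic hypothesis sets}

In this subsection, $\sX$ is a compact cube in $\Rset^d$. The marginal $\sD_X$ is arbitrary, and $p$ is only assumed measurable.

\begin{definition}
A subset $\sH_0=\{h_\theta:\theta\in\Theta\}$ of $\sH$ is an \emph{analytic family} if $\Theta\subset\Rset^D$ is compact and $(\theta,x)\mapsto h_\theta(x)$ is real analytic on a neighborhood of $\Theta\times\sX$. A loss is \emph{analytic} if $\ell(h,x,y)=L(h(x),y)$ with each $L(\cdot,y)$ real analytic on $\Rset^n$.
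\end{definition}

The case $\sH_0=\sH$ is allowed. Examples of analytic families include any fixed architecture with bounded weights built from affine maps, products, softmax, tanh, sigmoid, softplus or GELU. The logistic, exponential and comp-sum losses are analytic.

A map into a Banach space is called analytic if it is locally the sum of a power series that converges absolutely in norm. We use the following standard observation. Let $G$ be real analytic near $\Theta\times\sX$. By compactness, $G$ has a bounded holomorphic extension to $U\times\Omega$, where $U$ and $\Omega$ are open complex neighborhoods of $\Theta$ and $\sX$, and $\Omega$ is convex. Let $E_\Omega$ be the real Banach space of bounded holomorphic functions on $\Omega$ that are real at real points, with the supremum norm. Cauchy's estimates in $\theta$ are uniform over $\Omega$. Hence $\theta\mapsto G(\theta,\cdot)$ is analytic near $\Theta$ as a map into $E_\Omega$ and, by restriction, as a map into $L^\infty(\sD_X)$.

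\begin{lemma}[Compactness of directions]\label{lem:compact}
Let $E$ be a real Banach space, and let $F$ be an $E$-valued analytic map on a neighborhood of a compact set $\Theta\subset\Rset^D$. Then
\[
\big\{F(\theta)/\|F(\theta)\|:\theta\in\Theta,\ F(\theta)\ne0\big\}
\]
is relatively compact in $E$. Consequently, for every continuous norm $\|\cdot\|'$ on $E$, there is $\Lambda>0$ such that $\|F(\theta)\|\le\Lambda\|F(\theta)\|'$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $u_j=F(\theta_j)/\|F(\theta_j)\|$ be a sequence in this set. We look for a convergent subsequence. After passing to a subsequence and translating, we may assume $\theta_j\to0\in\Theta$. We may also assume $\theta_j\ne0$ for all $j$, since otherwise there is a constant subsequence.

The ring $\mathcal O$ of germs at $0$ of real analytic functions is Noetherian, and the $J$-th power of its maximal ideal $\mathfrak m$ consists of the germs with no Taylor term of degree less than $J$ \citep{ruiz93}. Let $I\subseteq\mathcal O$ be the ideal generated by the germs $\varphi\circ F$, for $\varphi$ in the dual $E^*$. The Artin--Rees lemma \citep[Corollary~10.10]{am69} gives $k$ such that $\mathfrak m^J\cap I=\mathfrak m^{J-k}(\mathfrak m^k\cap I)$ for all $J\ge k$. With $J=k+1$,
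\[
\mathfrak m^J\cap I\subseteq\mathfrak mI.
\]
Each element of $I$ is a finite combination of generators, so it is $O(\|F(\theta)\|)$ as $\theta\to0$. Each element of $\mathfrak mI$ is therefore $O(|\theta|\,\|F(\theta)\|)$.

Let $E_0$ be the finite-dimensional span of the Taylor coefficients of $F$ at $0$ of degree less than $J$. If $\varphi\in E^*$ vanishes on $E_0$, then $\varphi\circ F\in\mathfrak m^J\cap I\subseteq\mathfrak mI$, and so
\[
\sup_j|\varphi(u_j)|/|\theta_j|<\infty.
\]
These functionals form the dual of $E/E_0$. By the uniform boundedness principle, $u_j/|\theta_j|$ is bounded in $E/E_0$. Thus $\operatorname{dist}(u_j,E_0)\to0$. Since $\|u_j\|=1$ and $E_0$ is finite-dimensional, $(u_j)$ has a convergent subsequence.

Finally, the closure of the set of directions is a compact subset of the unit sphere. On it, $\|\cdot\|'$ is bounded below by a positive number, which proves the second claim.
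\end{proof}

\begin{theorem}[Faster bound]\label{thm:analytic}
Let $\ell$ be analytic and satisfy \eqref{eq:point} for some $s\ge1$. Let $\sH_0\subseteq\sH$ be an analytic family whose members satisfy \eqref{eq:mm}, as they do under the assumptions of \eqref{eq:old}. There is $\Lambda>0$, depending only on $\sH$, $\sH_0$, $\ell$ and $\sD$, such that every $h\in\sH_0$ satisfies
\[
\sE_{\ell_{0-1}}(h)-\sE^*_{\ell_{0-1}}(\sH)+\sM_{\ell_{0-1}}(\sH)
\le B\Big[\Lambda\big(\sE_\ell(h)-\sE^*_\ell(\sH)+\sM_\ell(\sH)\big)\Big]^{\frac1{s-\alpha s}}.
\]
\end{theorem}

\begin{proof}
Define
\[
F(\theta)=\sum_yp_y(\cdot)\,L(h_\theta(\cdot),y)-\sC^*_\ell(\sH,\cdot).
\]
The last term does not depend on $\theta$. It is bounded, since it lies between $0$ and the conditional error of any member of $\sH_0$. Multiplication by $p_y$ is a bounded linear map on $L^\infty(\sD_X)$. Hence $F$ is analytic near $\Theta$ with values in $L^\infty(\sD_X)$, and $F(\theta)=r_{h_\theta}\ge0$ for $\theta\in\Theta$.

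Lemma~\ref{lem:compact}, applied with the $L^1(\sD_X)$ norm, gives $\|r_h\|_\infty\le\Lambda R(h)$ for all $h\in\sH_0$. By \eqref{eq:point}, $\delta_h\le t$ almost surely, where $t=(\Lambda R(h))^{1/s}$. Therefore $A(h)\le t\,\Pr[0<\delta_h\le t]\le Bt^{\kappa+1}$.
\end{proof}

For $s=2$, the exponent is at least $1$ as soon as $\alpha\ge1/2$, whereas the exponent in \eqref{eq:old} is below $1$ for every $\alpha<1$. Because $\Lambda$ depends on $\sD$, the theorem is informative when $\inf_{h\in\sH_0}R(h)=0$. To cover positive minimizability gaps, we need a constant that does not depend on $p$.

Let $\pi\colon\Rset^n\to\Rset^n$ be real analytic, and put $z_h(x)=\|p(x)-\pi(h(x))\|_1$. The \emph{link condition} with constant $\lambda>0$ requires that, for all $h\in\sH_0$,
\begin{equation}\label{eq:link}
z_h^s\le\lambda r_h,\qquad \min\{m_h,1\}\,1_{\delta_h>0}\le\lambda z_h.
\end{equation}
In the cross-entropy setting, it holds for every $p$, with $\pi$ the softmax and $\lambda=3n$. Indeed, the first inequality follows from \eqref{eq:pinsker}, and the second from \eqref{eq:two} together with
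\[
q_{h,\hh}-q_{h,y^*}\ge\frac{1-e^{-\rho_h/2}}n\ge\frac{\min\{\rho_h,1\}}{3n}.
\]
With $\rho_h=0$ and $\lambda\ge1$, the second inequality holds whenever $\hh(x)$ maximizes $\pi(h(x))$, as in \eqref{eq:two}. For $\sH=\sH_{\rm all}$ and $s=2$, the first is strong properness, which holds for instance for the binary exponential loss \citep{agarwal14}.

\begin{theorem}[Uniform faster bound]\label{thm:uniform}
Fix an analytic family $\sH_0$, a marginal $\sD_X$, a map $\pi$ and parameters $s,\alpha,B,\lambda$. There is a constant $C$, depending only on these, with the following property. For every $p$ for which \eqref{eq:link} holds, every $h\in\sH_0$ satisfying JM noise, and every $g\in\sH_0$,
\begin{equation}\label{eq:uniform}
A(h)\le C\Big(R(h)^{\frac1{s-\alpha s}}+R(g)^{\frac1{s-\alpha(s-1)}}\Big).
\end{equation}
In particular, if $\sH_0$ contains a minimizer of $\sE_\ell$ over $\sH$, then
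\begin{equation}\label{eq:split}
A(h)\le C\Big(\big[\sE_\ell(h)-\sE^*_\ell(\sH)\big]^{\frac1{s-\alpha s}}+\sM_\ell(\sH)^{\frac1{s-\alpha(s-1)}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $B\ge1$. We may assume $R(h)>0$, since otherwise $A(h)=0$. Replacing $g$ by $h$ if needed, we may also assume $R(g)\le R(h)$.

Apply Lemma~\ref{lem:compact} to $(\theta,\theta')\mapsto\pi\circ h_\theta-\pi\circ h_{\theta'}$, with values in $L^\infty(\sD_X;\Rset^n)$, and to the $L^1$ norm. This map does not involve $p$. We obtain $\Lambda$, depending only on $\sH_0$, $\pi$ and $\sD_X$, such that almost surely
\[
\|\pi(h(X))-\pi(g(X))\|_1\le\Lambda\,\E[z_h+z_g]\le2\Lambda(\lambda R(h))^{1/s}=:\omega.
\]
The second step uses \eqref{eq:link} and Jensen's inequality. Hence $z_h\le z_g+\omega$ almost surely.

Let $2\lambda\omega\le\tau<1$. By JM noise, $\E[\delta_h1_{m_h\le\tau}]\le B\tau^{\kappa+1}$. On the event $\{\delta_h>0,\ m_h>\tau\}$, condition \eqref{eq:link} gives $\lambda z_h>\tau\ge2\lambda\omega$, and so $z_h\le2z_g$ almost surely. On this event, since $\delta_h\le\min\{m_h,1\}$,
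\[
\delta_h\le\lambda z_h\le\tau^{1-s}(\lambda z_h)^s\le2^s\lambda^{s+1}\tau^{1-s}r_g.
\]
Adding the two contributions,
\[
A(h)\le B\tau^{\kappa+1}+2^s\lambda^{s+1}\tau^{1-s}R(g).
\]
This also holds for $\tau\ge1$, because $A(h)\le1\le B$. Choosing $\tau=\max\{2\lambda\omega,R(g)^{1/(\kappa+s)}\}$ gives
\[
A(h)\le B(2\lambda\omega)^{\kappa+1}+(B+2^s\lambda^{s+1})R(g)^{\frac{\kappa+1}{\kappa+s}},
\]
which is \eqref{eq:uniform}.

For \eqref{eq:split}, let $g$ be the minimizer. Then $R(g)=\sM_\ell(\sH)=:\sM$ and $R(h)=\epsilon+\sM$, where $\epsilon=\sE_\ell(h)-\sE^*_\ell(\sH)$. If $\sM\le1$, then
\[
(\epsilon+\sM)^{\frac{\kappa+1}s}\le2^{\frac{\kappa+1}s}\Big(\epsilon^{\frac{\kappa+1}s}+\sM^{\frac{\kappa+1}{\kappa+s}}\Big).
\]
If $\sM>1$, use $A(h)\le1$. In both cases, \eqref{eq:split} follows after enlarging $C$.
\end{proof}

\subsection{Binary classification}

All the bounds above apply with $n=2$. Binary examples also suffice to show that they cannot be improved.

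\begin{theorem}[Optimality of the constant]\label{thm:attained}
Let $s>1$, $\alpha\in(0,1)$ and $B>0$. For every sufficiently small $R_0>0$, there is a binary problem satisfying all the assumptions of \eqref{eq:old} in which a hypothesis $f$ has $R(f)=R_0$ and attains equality in Theorem~\ref{thm:sharp}. For $s=2$, the surrogate can be the squared hinge loss. Moreover, $K<K_0$.
\end{theorem}

\begin{proof}
Choose $\tau\in(0,1]$ with $B\tau^\kappa\le1$. Let $X$ be uniform on $[0,1]$ and $S=[0,B\tau^\kappa]$. Set $\gamma(x)=\max\{v\tau,(x/B)^{1/\kappa}\}$ on $S$, set $\gamma=1$ elsewhere, and let $\eta=(1-\gamma)/2$. Take $\sH=\{f^*,f\}$, with $f^*=-\gamma$ and $f=-\gamma1_{S^c}$. Then $f^*$ is a Bayes classifier, $\delta_f=\mu_f=\gamma1_S$, and MM noise holds.

For the loss $\ell(h,x,y)=\gamma(x)^{s-1}1_{\hh(x)\ne y}$, we have $r_{f^*}=0$ and $r_f=\delta_f^s$. For $s=2$, the same is true of the squared hinge loss, for which $r_f=(f+\gamma)^2$.

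On $S$, the law of $\delta_f$ has an atom of mass $B(v\tau)^\kappa$ at $v\tau$ and density $B\kappa t^{\kappa-1}$ on $(v\tau,\tau)$. Integrating, and using $sv^{s-1}=1$,
\[
A(f)=\frac{\kappa+s}{\kappa+1}\bar B\tau^{\kappa+1},\qquad R(f)=\bar B\tau^{\kappa+s}.
\]
Thus $A(f)=KR(f)^{(\kappa+1)/(\kappa+s)}$, and varying $\tau$ gives every small value of $R(f)$.

Finally, take $\rho_f=0$. H\"older's inequality in Theorem~\ref{thm:holder} is strict here, because $\delta_f$ is not almost surely constant on $S$. With Lemma~\ref{lem:key}(a), this gives $A(f)<K_0R(f)^{(\kappa+1)/(\kappa+s)}$. Hence $K<K_0$.
\end{proof}

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
Let $\alpha\in(0,1)$. The following hold in the binary cross-entropy setting, even under Tsybakov noise and with a Bayes classifier in $\sH$.
\begin{enumerate}
\item[(i)] The exponent $1/(2-2\alpha)$ of $R(h)$ in Theorem~\ref{thm:analytic} and in \eqref{eq:uniform} cannot be increased.
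\item[(ii)] The exponent $1/(2-\alpha)$ of $R(g)$ in \eqref{eq:uniform} cannot be increased.
\item[(iii)] If $\sH_0$ consists of networks with two ReLU units and bounded weights, then the exponent $1/(2-\alpha)$ in \eqref{eq:old} cannot be increased, even for a fixed distribution with $\min_{g\in\sH_0}R(g)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sX=[0,1]$, with $\Pr[X\le t]=t^\kappa$, and take $\sH=\sH_{\rm all}$. Let $\eta=1/(1+e^{-f^*})$, where $|f^*(x)|=x$. Then $|2\eta-1|=\tanh(x/2)\ge x/3$, so Tsybakov noise holds with $B=3^\kappa$. Since the second derivative of $\log(1+e^t)$ is at most $1/4$, every $f$ satisfies $r_f\le(f-f^*)^2/4$. In each example below, $u\in(0,1/2]$ and $\delta_f>0$ exactly on $(0,u)$, so
\[
A(f)\ge\frac{\kappa}{3(\kappa+1)}u^{\kappa+1}.
\]
In (i) and (ii), we use the analytic family $\sH_0=\{x\mapsto x-\theta:\theta\in[0,1]\}$.

(i) Take $f^*(x)=g(x)=x$ and $f(x)=x-u$. Then $R(g)=0$ and $R(f)\le u^2/4$.

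(ii) Take $f^*(x)=-x$ for $x<u$ and $f^*(x)=x$ otherwise, and let $f(x)=g(x)=x$. Then $R(f)=R(g)\le u^{\kappa+2}$. In particular, the first term of \eqref{eq:uniform} is $o(u^{\kappa+1})$.

(iii) Take $f^*(x)=g(x)=[x]_+$ and $f(x)=[x]_+-[2u-x]_+$. Then $R(g)=0$ and $|f-f^*|\le2u\,1_{x\le2u}$, so $R(f)\le2^\kappa u^{\kappa+2}$.

Each claim follows by letting $u\to0$.
\end{proof}

\section{Applications}

We work in the cross-entropy setting, so $s=2$ and $m_h=\max\{\delta_h,\rho_h\}$.

\medskip\noindent\textbf{Structural properties.}
Say that $\sD'$ is \emph{cleaner} than $\sD$ for $h$ if it has the same marginal and, at each $x$, either $\delta'_h(x)=0$ or $\delta'_h(x)\ge\delta_h(x)>0$. Here primes refer to $\sD'$. Thus an error of $h$ may disappear or acquire a larger margin, and no new error appears. The MM and JM conditions for $h$ both pass from $\sD$ to $\sD'$, since the events they constrain can only shrink. The next result shows that, up to constants, JM noise is the weakest condition with this property that yields the exponent $1/(2-\alpha)$.

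\begin{theorem}[Necessity of JM noise]\label{thm:necessary}
Fix $h\in\sH$, and suppose that $A'(h)\le CR'(h)^{1/(2-\alpha)}$ for every $\sD'$ cleaner than $\sD$ for $h$. Then $h$ satisfies JM noise under $\sD$, with
\[
B=\max\{n^\kappa,\ C^{\kappa+2}(6n)^{\kappa+1}\}.
\]
If the inequality holds for every $\sD'$ with marginal $\sD_X$, then \eqref{eq:score} holds with this $B$.
\end{theorem}

\begin{proof}
For $t>1/n$, we have $Bt^\kappa\ge1$. Let $t\le1/n$ and $S=\{\delta_h>0,\ m_h\le t\}$. Outside $S$, set $p'=q_h$, so that $\delta'_h=r'_h=0$.

At $x\in S$, let $q_1$ be the entry of $q_h(x)$ at $\hh(x)$, and let $q_2$ be a largest remaining entry. Define $p'(x)$ by replacing $q_1$ with $(q_1+q_2-t)/2$ and $q_2$ with $(q_1+q_2+t)/2$. Both are nonnegative, since $q_1\ge1/n\ge t$. The second is a largest entry of $p'(x)$, so $\delta'_h(x)=t\ge\delta_h(x)$. Thus $\sD'$ is cleaner than $\sD$.

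On $S$, we have $2\log(q_1/q_2)=\rho_h\le t$. Hence $q_2\ge1/(2n)$ and $q_1-q_2\le t/2$, so each of the two entries has moved by at most $t$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $r'_h\le2t^2(1/q_1+1/q_2)\le6nt^2$. The assumed bound now implies
\[
t\,\Pr[S]\le C\big(6nt^2\,\Pr[S]\big)^{\frac{\kappa+1}{\kappa+2}},
\]
and so $\Pr[S]\le C^{\kappa+2}(6n)^{\kappa+1}t^\kappa$. For the last statement, use the same construction with $S=\{\rho_h\le t\}$.
\end{proof}

Theorem~\ref{thm:sharp} gives the converse of both statements.

\medskip\noindent\textbf{Examples.}
We now verify \eqref{eq:score} for standard models, using two published inequalities.
\begin{itemize}
\item If $f$ is smooth and $|f^{(j)}|\ge c>0$ on an interval, with $j\ge1$, then the part of that interval where $|f|\le t$ has measure at most $C_j(t/c)^{1/j}$, where $C_j$ depends only on $j$ \citep{ccw99}.
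\item If $X$ is log-concave on $\Rset^d$ and $G$ is a polynomial of degree at most $k$ with $\E|G(X)|>0$, then
\begin{equation}\label{eq:cw}
\Pr[|G(X)|\le t]\le C_1k\,\big(t/\E|G(X)|\big)^{1/k},
\end{equation}
where $C_1\ge1$ now denotes an absolute constant \citep[Theorem~8]{cw01}.
\end{itemize}

\begin{lemma}\label{lem:small}
Let $\Theta$ be compact, $\sX$ a compact cube, and $G$ real analytic near $\Theta\times\sX$. There are an integer $N\ge1$ and a constant $C$ such that, for all $t>0$ and all $\theta\in\Theta$ with $G(\theta,\cdot)\not\equiv0$ on $\sX$,
\[
\operatorname{vol}\Big\{x\in\sX:|G(\theta,x)|\le t\sup_{\sX}|G(\theta,\cdot)|\Big\}\le Ct^{1/N}.
\]
If every $G(\theta,\cdot)$ is a polynomial of degree at most $k$, with $k\ge1$, one can take $N=k$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closure in $E_\Omega$ of the normalized nonzero functions $G(\theta,\cdot)/\|G(\theta,\cdot)\|_{E_\Omega}$. By Lemma~\ref{lem:compact}, it is a compact subset of the unit sphere. The norm of $E_\Omega$ dominates the supremum over $\sX$, so it suffices to bound $\operatorname{vol}\{x\in\sX:|f(x)|\le t\}$ uniformly over $f\in\mathcal K$. We may assume $t\le1$.

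Let $(f,x)\in\mathcal K\times\sX$. Since $f\ne0$ and $\Omega$ is connected, some homogeneous term of the Taylor series of $f$ at $x$ is nonzero. Thus $\partial_\xi^jf(x)\ne0$ for some $j\ge0$ and some real unit vector $\xi$. By Cauchy's estimates, there are $c>0$, a neighborhood of $f$ and an open real ball around $x$ such that $|\partial_\xi^j\tilde f|\ge c$ on the ball, for all $\tilde f$ in the neighborhood.

If $j=0$, the set $\{|\tilde f|\le t\}$ misses the ball when $t<c$, so its volume in the ball is $O(t)$. If $j\ge1$, apply the one-dimensional inequality on each chord parallel to $\xi$. By Fubini's theorem, the volume in the ball is $O(t^{1/j})$. Both bounds are uniform in $\tilde f$.

Finitely many such products of a neighborhood and a ball cover $\mathcal K\times\sX$. Summing their bounds proves the claim, with $N$ any positive integer at least as large as all the orders $j$ used. In the polynomial case, every element of $\mathcal K$ has degree at most $k$, so all these orders are at most $k$.
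\end{proof}

\begin{theorem}[Bounds without a low-noise condition]\label{thm:free}
In the cross-entropy setting, suppose that $\E|p_y(X)-p_{y'}(X)|\ge a>0$ for all $y\ne y'$.
\begin{enumerate}
\item[(a)] Let $\sH_0\subseteq\sH$ be an analytic family, and let $\sD_X$ have a bounded density. There are an integer $N\ge1$, depending only on $\sH_0$, and a constant $C$, depending only on $\sH_0$, $\sD_X$ and $a$, such that
\[
A(h)\le C\Big(R(h)^{\frac{N+1}{2N}}+R(g)^{\frac{N+1}{2N+1}}\Big)\qquad\text{for all }h,g\in\sH_0.
\]
If the scores are polynomials in $x$ of degree at most $k$, with $k\ge1$, one can take $N=k$.
\item[(b)] Let $\sD_X$ be log-concave on $\Rset^d$. If the scores of $h\in\sH$ are polynomials of degree at most $k$, with $k\ge1$ and arbitrary coefficients, then
\[
A(h)\le C\,n\sqrt k\;a^{-\frac1{2k+1}}R(h)^{\frac{k+1}{2k+1}},
\]
where $C$ is an absolute constant.
\end{enumerate}
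For polynomials of degree $k$, none of the exponents of $R(h)$ or $R(g)$ can be increased.
\end{theorem}

\begin{proof}
Suppose first that $R(h)\ge a^2/4$. Then (a) follows from $A(h)\le1$, and (b) follows from
\[
A(h)\le R(h)^{1/2}\le(2/a)^{\frac1{2k+1}}R(h)^{\frac{k+1}{2k+1}}.
\]

Now let $R(h)<a^2/4$, and write $G_{yy'}=h(\cdot,y)-h(\cdot,y')$ for $y\ne y'$. By \eqref{eq:pinsker}, $\E|q_{h,y}-q_{h,y'}|\ge a-R(h)^{1/2}\ge a/2$. On the other hand,
\[
|q_{h,y}-q_{h,y'}|=(q_{h,y}+q_{h,y'})\tanh(|G_{yy'}|/2)\le|G_{yy'}|/2.
\]
Hence $\E|G_{yy'}|\ge a$. Since $\rho_h$ is twice the difference between the two highest scores,
\[
\Pr[\rho_h\le t]\le\sum_{y<y'}\Pr[|G_{yy'}|\le t].
\]

For (a), apply Lemma~\ref{lem:small} to each pair of labels, using $\sup|G_{yy'}|\ge a$ and the bound on the density. Let $N$ be the largest of the resulting integers. This gives \eqref{eq:score} with $\kappa=1/N$ and with $B$ depending only on $\sH_0$, $\sD_X$ and $a$. Theorem~\ref{thm:uniform} then gives (a).

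For (b), inequality \eqref{eq:cw} gives \eqref{eq:score} with $\kappa=1/k$ and $B=C_1n^2k\,a^{-1/k}$. Theorem~\ref{thm:sharp} applies, with
\[
K\le2B^{\frac k{2k+1}}\le2(C_1n^2k)^{1/2}a^{-\frac1{2k+1}}.
\]

For optimality, let $X$ be uniform on $[0,1]$, so that $\Pr[X^k\le t]=t^{1/k}$. Use examples (i) and (ii) in the proof of Theorem~\ref{thm:lower}, with $x$ replaced by $x^k$ and $\kappa=1/k$. In both, one can take $a=\E\tanh(X^k/2)$, which does not depend on $u$. Example (i) treats the first exponent in (a). Example (ii) treats the second, and also the exponent in (b).
\end{proof}

Table~\ref{tab:summary} compares these bounds with those of \citet{mao25} and \citet{mz25}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Hypotheses & Assumption & Earlier bound & New bound\\
\midrule
Arbitrary & JM noise only & $(\epsilon+\sM)^{\frac12}$ & $(\epsilon+\sM)^{\frac1{2-\alpha}}$\\[3pt]
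Analytic & MM noise & $(\epsilon+\sM)^{\frac1{2-\alpha}}$ & $\epsilon^{\frac1{2-2\alpha}}+\sM^{\frac1{2-\alpha}}$\\[3pt]
Analytic & bounded density, $a>0$ & $(\epsilon+\sM)^{\frac12}$ & $\epsilon^{\frac{N+1}{2N}}+\sM^{\frac{N+1}{2N+1}}$\\[3pt]
Affine, bounded weights & bounded density, $a>0$ & $(\epsilon+\sM)^{\frac12}$ & $\epsilon+\sM^{\frac23}$\\[3pt]
Degree-$k$ polynomials & log-concave, $a>0$ & $(\epsilon+\sM)^{\frac12}$ & $(\epsilon+\sM)^{\frac{k+1}{2k+1}}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $A(h)$ for cross-entropy, up to constants, with $\epsilon=\sE_\ell(h)-\sE^*_\ell(\sH)$ and $\sM=\sM_\ell(\sH)$. The three middle rows assume that $\sX$ is a compact cube and that $\sH_0$ contains a best-in-class hypothesis. Without the latter assumption, the form \eqref{eq:uniform} applies.}
\label{tab:summary}
\end{table}

\section{Conclusion}

The low-noise $\sH$-consistency bound needs control only of the errors at which both the model margin and the score margin are small, and its best constant under this condition is $K$. Its exponent is optimal for general hypothesis sets, including small ReLU networks, but increases to $1/(s-\alpha s)$ for analytic families. For cross-entropy, analytic families also beat the square-root rate under a bounded input density, with no low-noise condition. Explicit estimates of $\Lambda$ and $N$ in terms of the width and depth of a network remain open.

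\end{document}
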